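# Learning Roots of the Projection: The Output-Jacobian Loss Needs Codimension Plus One Passes in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Slepčev learn the projection onto a data manifold by penalizing $DT(x)(T(x)-x)$. Their MNIST and sample-complexity experiments penalize $DT(T(x))(T(x)-x)$ instead, a loss that their recovery theorems do not cover. We determine what this second loss guarantees for a compact connected smooth $d$-manifold in $\mathbb R^D$, with radii as in their population theorem. Every $C^2$ minimizer of the four-term population objective becomes a retraction onto the manifold after $D-d+1$ applications. This number is optimal for every manifold: we construct smooth zero-loss maps whose first $D-d$ iterates keep almost all of the outer part of the tube away from it. For sufficiently dense samples, the same sharp count holds for the finite-sample training objective integrated over the noise. However, no number of iterations guarantees orthogonality, or manifold recovery at a smaller order than the sample spacing.

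We also disprove the assertion of Chen and Slepčev that every minimizer of their three-term population objective has the manifold as its range. For strictly star-shaped hypersurfaces and small noise radius, it holds if and only if the hypersurface is convex.

## 1 Introduction

A low-dimensional data set can be represented by a map that returns nearby points to it. Denoising autoencoders [1] and idempotent generative networks [10] are of this kind. Such a map is also a generator: one adds noise to the data and applies it once.

Chen and Slepčev [4] proposed an objective designed so that its exact minimizer is the nearest-point projection onto the data manifold $\mathcal M$. Its geometric term enforces

$$DT(x)\,(T(x)-x)=0. \tag{1}$$

For training, they mix this term with one that evaluates the Jacobian at the output and enforces

$$DT(T(x))\,(T(x)-x)=0. \tag{2}$$

They report that the second term alone can train more stably, and they use it alone for their sample-complexity and MNIST experiments [4, Section 3.1].

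The projection solves both equations, but the equations are of different types. Equation (1) is a first-order PDE with straight characteristics. Equation (2) is nonlocal, and it restricts $DT$ only on the range of $T$. This leads to our question: *What does a zero of the output-Jacobian loss know about the manifold?*

Such a map is an iterative root of a retraction, and the worst-case order of the root is the codimension plus one.

**Our contribution.** We prove three results for compact connected smooth manifolds, under the restrictions on the radii in [4, Theorem 2.1].

1. *An upper bound.* If a $C^2$ map $T$ minimizes the four-term population objective built on (2), then $T^{D-d+1}$ is a retraction onto $\mathcal M$ (Theorem 2.3). For the training objective with a dense sample, the same iterate retracts onto a $d$-manifold homotopy equivalent to $\mathcal M$ (Theorem 3.1).
2. *A matching lower bound for every manifold.* There are smooth minimizers whose first $D-d$ iterates all have ranges of dimension greater than $d$ (Theorem 2.4). For other minimizers, iteration ends at a slanted projection, or at a manifold whose error is of the order of the sample spacing (Proposition 2.6, Theorem 3.1).
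3. *A counterexample for the original loss.* The first assertion of [4, Theorem 2.1] says that minimizers of the three-term objective built on (1) have range $\mathcal M$. It fails for every non-convex strictly star-shaped hypersurface at all small radii (Theorem 4.1).

**Guarantees for projection learning.** The closest results are Theorems 2.1 and 3.1 of [4]. The first concerns population minimizers. The second recovers $\mathcal M$ to accuracy $O(h^2/\delta)$ from a sample with covering radius $h$, at noise radius $\delta$. Both use (1). Their full proofs are deferred to work in preparation [11], which we know only through [4]. We know of no earlier structure theorem for (2). Our results do not contradict the statements of [4] about the four-term objective built on (1).

**Idempotent networks.** Shocher et al. [10] and Alharthi et al. [2] penalize the failure of idempotence directly and study repeated application of the trained map. For linear maps, (2) is exactly idempotence, so the roots constructed here are a nonlinear phenomenon. We always iterate one map. The cascade in [4] instead composes maps trained at different scales.

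**Maps with flat fibers.** Retractions that are constant along rays are known as sunny retractions [3, 9]. A related equation, $DH\cdot H=0$, defines quasi-translations in polynomial algebra [5]. We use the classical idea that flat fibers of maximal rank extend to the boundary of the domain, as in Hartman and Nirenberg [7]. The use of the constant rank theorem and homotopy type to identify the learned manifold comes from [4]. The new ingredients are a monotonicity of $\ker DT$ along orbits and a construction that loses exactly one rank per iteration.

**Outline.** Section 2 gives the population bounds, and Section 3 treats finite samples. Section 4 gives counterexamples for the three-term objective. The main proofs are in Appendix A.

## 2 Roots of projections: population level

We use the following assumption throughout.

**Assumption 2.1.** $\mathcal M\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<D$ and reach $r_{\mathcal M}$. The radii satisfy $0<\delta<r_{\mathcal M}/3$ and $0<\underline\delta<\delta/2$.

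Write $m=D-d$. Let $\mathcal M_\delta$ be the open $\delta$-tube, $\Pi_{\mathcal M}$ the nearest-point projection, and $T^j$ the $j$-th iterate of $T$.

### 2.1 The variational problem

For $T\in C^2(\mathbb R^D;\mathbb R^D)$, the population forms of the terms in [4] are

$$
\begin{aligned}
E_1(T)&=\int_{\mathcal M}|T(x)-x|^2\,d\mathrm{vol}_{\mathcal M},\\
A(T)&=\int_{\mathcal M_\delta}|DT(T(x))(T(x)-x)|^2\,dx, &
B(T)&=\int_{\mathcal M_\delta}|DT(x)(T(x)-x)|^2\,dx,\\
E_3(T)&=\int_{\mathcal M_\delta}\big(d(T(x),\mathcal M)-\underline\delta\big)_+\,dx, &
E_4(T)&=\int_{\mathcal M_\delta}\big(|T(x)-x|-\delta\big)_+\,dx.
\end{aligned}
$$

For $s\in[0,1]$, define the three-term and four-term objectives

$$E_{[s]}=E_1+sA+(1-s)B+E_3,\qquad E'_{[s]}=E_{[s]}+E_4.$$

The theory in [4] concerns $s=0$, and the output-Jacobian loss is $s=1$. All terms vanish at $\Pi_{\mathcal M}$, so the minimizers are exactly the zeros. We define our examples near $\overline{\mathcal M_\delta}$ and extend them by a cutoff.

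### 2.2 Codimension plus one passes suffice

The upper bound comes from a statement about equation (2) on an arbitrary domain.

**Theorem 2.2 (Structure of solutions).** Let $\Omega\subset\mathbb R^D$ be open and connected. Let $T\in C^2(\Omega;\mathbb R^D)$ take values in a compact subset of $\Omega$, satisfy (2), and have a fixed point. Let $q\ge1$ be an integer such that

$$\text{for every }x\in\Omega\text{ there are }0\le i<i'\le q\text{ with }[T^i(x),T^{i'}(x)]\subset\Omega. \tag{V$_q$}$$

Then the fixed-point set $\mathcal N$ of $T$ is a compact connected $C^2$ submanifold without boundary. With $r=\dim\mathcal N$, the map

$$P=T^{\,q(D-r+1)}$$

is a retraction of $\Omega$ onto $\mathcal N$ and satisfies (1).

If $q=1$, then $\mathcal N$ is a deformation retract of $\Omega$, and

$$\max_{\Omega}\operatorname{rank}DT^l\le\max\{D+1-l,\,r\}\qquad(l\ge1).$$

If in addition $T^{D-r}(\Omega)\ne\mathcal N$, equality holds for every $l$.

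Condition (V$_1$) says that each segment $[x,T(x)]$ stays in $\Omega$. In a tube, it follows from $E_3=E_4=0$.

**Theorem 2.3 (Upper bound).** If $T$ minimizes $E'_{[1]}$, then $T^{m+1}$ is a retraction of $\mathcal M_\delta$ onto $\mathcal M$ and satisfies (1). If $T$ minimizes only $E_{[s]}$, for some $s>0$, the same holds for $T^k$ with $k$ depending only on $\mathcal M,\delta,\underline\delta$.

### 2.3 A matching lower bound

One pass is clearly not enough. On a normal line, take a function $f$ that vanishes near $[-\underline\delta,\underline\delta]$ and has a small bump further out. Then $f'(f(x))\equiv0$, although $f\not\equiv0$.

Longer orbits are harder to produce. The range of $T$ is connected, so it must cross the region where each bump varies, and (2) must hold throughout the crossing. Our construction spends one normal direction on each crossing.

**Theorem 2.4 (Lower bound).** Let $0<\kappa'<\kappa\le\underline\delta$ and $\varepsilon>0$. There is a $C^\infty$ minimizer $T$ of $E'_{[1]}$ with the following properties on $\mathcal M_\delta$.

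1. $|T-\Pi_{\mathcal M}|\le\kappa$ and $T^{m+1}=\Pi_{\mathcal M}$.
2. For all $x$ with $\kappa<d(x,\mathcal M)<\delta$, outside a set of volume at most $\varepsilon$,
$$d(T^j(x),\mathcal M)\ge\kappa'\qquad\text{for every }j=1,\dots,m.$$
3. The maximal rank of $DT^j$ equals $D+1-j$ for $j=1,\dots,m+1$.

The term $E_3$ alone gives $d(T^j(x),\mathcal M)\le\underline\delta$. Thus the output-Jacobian term does not improve the worst-case distance to $\mathcal M$ during the first $m$ passes, and it reduces that distance to zero at the next pass.

**Corollary 2.5.** Let $\mu$ be a probability measure on $\mathcal M$, and let $\nu$ be an absolutely continuous probability measure on $\mathcal M_\delta$. For every $\varepsilon>0$, some smooth minimizer of $E'_{[1]}$ satisfies

$$\mathcal W_2^2(\mu,T^j_{\#}\nu)\ge\underline\delta^{\,2}\,\nu\{d(\cdot,\mathcal M)>\underline\delta\}-\varepsilon\qquad(1\le j\le m).$$

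*Proof.* Every coupling costs at least $\int d(T^j(x),\mathcal M)^2\,d\nu$. Apply Theorem 2.4 with $\kappa=\underline\delta$, with $\kappa'$ close to $\kappa$, and with a sufficiently small exceptional set. ∎

For example, let $\nu=\mu*\eta_\delta$ be the noised law of [4], with kernel positive on the open unit ball, and keep $\underline\delta/\delta$ fixed. The lower bound on $\mathcal W_2$ is then of order $\delta$ as $\delta\to0$. For smooth positive densities, the exact projection has error $O(\delta^2)$ [4, Theorem 2.4].

The term $E_4$ was introduced to force orthogonality. At $s=1$ it does not do so, even after iteration.

**Proposition 2.6.** There is a smooth minimizer $T$ of $E'_{[1]}$ with $T^j=T^2\ne\Pi_{\mathcal M}$ on $\mathcal M_\delta$ for all $j\ge2$.

## 3 Roots of projections from finite data

### 3.1 The training objective

Let $X_1,\dots,X_n\in\mathcal M$ have covering radius $h=\max_{z\in\mathcal M}\min_i|z-X_i|$. Put $\mathcal M_{n,\delta}=\bigcup_iB(X_i,\delta)$, and let $\Pi_nx$ be a sample point nearest to $x$. Define

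$$\mathcal E_n(T)=\frac1n\sum_{i=1}^n|T(X_i)-X_i|^2+\int_{\mathcal M_{n,\delta}}\Big[|DT(T(x))(T(x)-x)|^2+\big(|T(x)-\Pi_nx|-\underline\delta\big)_+\Big]dx,$$

$$\mathcal E'_n(T)=\mathcal E_n(T)+\int_{\mathcal M_{n,\delta}}\big(|T(x)-x|-\delta\big)_+dx.$$

The functional $\mathcal E_n$ is the three-term training objective of [4] at $s=1$, with the average over noised points replaced by an integral. Any noise law equivalent to Lebesgue measure on $\mathcal M_{n,\delta}$ gives the same zeros.

### 3.2 Structure of finite-sample minimizers

**Theorem 3.1.** Suppose that $\kappa:=\underline\delta-\sqrt2\,h>0$.

1. For every $C^2$ minimizer $T$ of $\mathcal E_n$ or $\mathcal E_n'$, the map $T^{m+1}$ retracts $\mathcal M_{n,\delta}$ onto the set $\mathcal N_T$ of fixed points of $T$ in $\mathcal M_{n,\delta}$. This set is a compact $d$-dimensional $C^2$ submanifold that contains the sample and is homotopy equivalent to $\mathcal M$. Moreover, $d_{\mathcal H}(\mathcal N_T,\mathcal M)\le\underline\delta$.
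2. Some smooth minimizer of both objectives has the property that $T^j(\mathcal M_{n,\delta})$ contains a submanifold of dimension $D+1-j>d$ for each $j=1,\dots,m$.
3. Some smooth minimizer of both objectives has $d_{\mathcal H}(\mathcal N_T,\mathcal M)=\kappa$.

So the training objective does recover the dimension, without the fourth term, but it can need exactly $m+1$ passes to do so. With $\underline\delta=2h$, part 3 gives an error above $h/2$ that no iteration removes. The $O(h^2/\delta)$ bound of [4, Theorem 3.1] therefore does not extend to $s=1$.

## 4 Examples for the three-term objective

**Star-shaped hypersurfaces.** A closed hypersurface in $\mathbb R^{d+1}$ with outer normal $\mathbf n$ is *strictly star-shaped* if some point $o$ satisfies $\langle z-o,\mathbf n(z)\rangle>0$ for all $z$ on it. It is *convex* if it bounds a convex body.

**Theorem 4.1.** Let $\mathcal M$ be a hypersurface in $\mathbb R^{d+1}\subset\mathbb R^D$.

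1. Suppose $\mathcal M$ is strictly star-shaped and not convex. Then, for all sufficiently small $\delta$ and all $\underline\delta\in(0,\delta/2)$, there is a $C^\infty$ map $T$ that minimizes $E_{[s]}$ for every $s\in[0,1]$ and satisfies
$$d_{\mathcal H}\big(T(\overline{\mathcal M_\delta}),\mathcal M\big)=\underline\delta.$$
2. Suppose $\mathcal M$ is convex and $D=d+1$. Then every minimizer of $E_{[s]}$ with $s<1$ satisfies $T(\overline{\mathcal M_\delta})=\mathcal M$.

Part 1 at $s=0$ contradicts the first assertion of [4, Theorem 2.1], for every pair $1\le d<D$. The plane curve with polar equation $R=1+\frac34\cos\phi$ is an example.

The proof sketch in [4] passes from constancy along segments inside the tube to idempotence. That step needs $[x,T(x)]$ to stay in the tube. In our example, a fiber leaves the tube and enters it again. When $E_4=0$, Lemma A.1 supplies the missing containment, so the four-term assertion of [4, Theorem 2.1] is unaffected.

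**A torus learned as a curve.** The semi-discrete energy of [4, Theorem 3.1] has the third term $(\min_i|T(x)-X_i|-\underline\delta)_+$, which is weaker than the one in $\mathcal E_n$. If its fourth term is dropped, even the dimension can be lost.

Let $\mathcal M=(S^1)^d\subset(\mathbb R^2)^d$ with $d\ge2$ and $h\le\underline\delta$. Suppose the samples have distinct first components. Choose a smooth curve $\gamma(\omega)=(\omega,g(\omega))\in\mathcal M$, $\omega\in S^1$, through all of them, and set

$$T(x)=\gamma\big(x^{(1)}/|x^{(1)}|\big).$$

This map fixes the samples and takes values in $\mathcal M$. It is constant on each half-hyperplane $\{x^{(1)}\in\mathbb R_{>0}\,\omega\}$, and it maps that half-hyperplane into itself. Hence (1) and (2) both hold. All three terms vanish, and the range is a curve.

## 5 Conclusion

Under Assumption 2.1, moving the Jacobian from the input to the output changes what projection learning guarantees. Four-term population minimizers become roots of retractions onto the manifold. Their worst-case order is $D-d+1$ for every manifold, and the same count governs the training objective on dense samples. For the original loss, the three-term population objective does not in general make $\mathcal M$ the range of its minimizers.

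**Open questions and future work.** Our results concern exact minimizers with noise radius below the reach. They do not say which minimizers gradient training selects, and they do not cover the larger radii used in several experiments of [4]. Our examples use bump functions, so the sharp count for real-analytic maps remains open. So does the optimal $k$ in the second part of Theorem 2.3, which can exceed $m+1$ (Remark A.4).

## References

[1] G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *J. Mach. Learn. Res.* 15 (2014), 3563–3593.

[2] D. Alharthi, I. Aldarmaki, A. Waheed, S. Semenov, and B. Raj. Encoder–decoder manifold alignment for idempotent generation. arXiv:2606.22304, 2026.

[3] R. E. Bruck. Nonexpansive projections on subsets of Banach spaces. *Pacific J. Math.* 47 (1973), 341–355.

[4] L. Chen and D. Slepčev. Learning the projection onto the data support: distribution learning that avoids memorization. arXiv:2611.28234, 2026.

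[5] M. de Bondt. Quasi-translations and counterexamples to the homogeneous dependence problem. *Proc. Amer. Math. Soc.* 134 (2006), 2849–2856.

[6] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959), 418–491.

[7] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81 (1959), 901–920.

[8] P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008), 419–441.

[9] S. Reich. Asymptotic behavior of contractions in Banach spaces. *J. Math. Anal. Appl.* 44 (1973), 57–70.

[10] A. Shocher, A. Dravid, Y. Gandelsman, I. Mosseri, M. Rubinstein, and A. A. Efros. Idempotent generative network. arXiv:2311.01462, 2023.

[11] D. Slepčev and A. Ullrich. Variational approach to manifold projection learning: analysis and error estimates. In preparation, as cited in [4].

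## A Technical appendix

### A.1 Notation and geometric preliminaries

| Symbol | Meaning |
|---|---|
| $DT^l$ | Derivative of the iterate $T^l$ |
| $K(x)$ | $\ker DT(x)$ |
| $[x,y]$ | Closed segment from $x$ to $y$ |
| $N_z\mathcal M$ | Normal space at $z$ |
| $d_{\mathcal H}$ | Hausdorff distance |

We use two published facts. First, for $z,z'\in\mathcal M$ and a unit vector $\mathbf n\in N_z\mathcal M$,

$$|\langle z'-z,\mathbf n\rangle|\le\frac{|z'-z|^2}{2r_{\mathcal M}} \tag{3}$$

by [6, Theorem 4.18]. In particular, the open ball $B(z+r_{\mathcal M}\mathbf n,r_{\mathcal M})$ misses $\mathcal M$.

Second, if $h<\delta/2$ and $\delta<\sqrt{3/5}\,r_{\mathcal M}$, then $\mathcal M_{n,\delta}$ deformation retracts onto $\mathcal M$, with retraction $\Pi_{\mathcal M}$ [8, Proposition 3.1].

**Lemma A.1.** If $x\in\mathcal M_\delta$, $d(y,\mathcal M)\le\underline\delta$ and $|x-y|\le\delta$, then $[x,y]\subset\mathcal M_\delta$.

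*Proof.* Otherwise some $p=(1-t)x+ty$ with $0<t<1$ has $d(p,\mathcal M)=\delta$. Write $R=r_{\mathcal M}$ and $c=\Pi_{\mathcal M}p+R(p-\Pi_{\mathcal M}p)/\delta$. The ball $B(c,R)$ misses $\mathcal M$, so $|x-c|>R-\delta$ and $|y-c|\ge R-\underline\delta$. Therefore

$$
\begin{aligned}
(R-\delta)^2=|p-c|^2&=(1-t)|x-c|^2+t|y-c|^2-t(1-t)|x-y|^2\\
&>(1-t)(R-\delta)^2+t\big((R-\underline\delta)^2-\delta^2\big).
\end{aligned}
$$

This is impossible, because $(R-\underline\delta)^2-(R-\delta)^2=(\delta-\underline\delta)(2R-\delta-\underline\delta)>\delta^2$. ∎

**Lemma A.2.** For $x\in\mathcal M_\delta$, we have $|\Pi_nx-\Pi_{\mathcal M}x|\le\sqrt2\,h$.

*Proof.* Put $z=\Pi_{\mathcal M}x$. By (3) and $|x-z|<r_{\mathcal M}/3$, every $z'\in\mathcal M$ satisfies

$$\tfrac23|z-z'|^2\le|x-z'|^2-|x-z|^2\le\tfrac43|z-z'|^2.$$

Use the lower bound for $z'=\Pi_nx$ and the upper bound for a sample point within $h$ of $z$. ∎

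### A.2 Proofs in Section 2.2

*Proof of Theorem 2.2.* Write $x_l=T^l(x)$. We divide the proof into six steps.

**1. Kernels increase along orbits.** Suppose that, for some $l\ge1$, the identity $DT(x_l)(x_l-x)=0$ holds for all $x\in\Omega$. Differentiating in a direction $v$ gives

$$D^2T(x_l)\big[DT^l(x)v,\;x_l-x\big]+DT(x_l)\big(DT^l(x)v-v\big)=0. \tag{4}$$

Hence

$$\ker DT^l(x)\subset K(x_l). \tag{5}$$

For $l=1$ the identity is (2), so $K(x_0)\subset K(x_1)\subset\cdots$. By (2) again, $x_i-x_{i-1}\in K(x_i)\subset K(x_l)$ for $1\le i\le l$. Thus

$$x_0,\dots,x_l\in x_l+K(x_l). \tag{6}$$

This is the supposed identity for every $l$, so (4) and (5) always hold. Together with the chain rule, (5) gives

$$\operatorname{rank}DT^{l+1}(x)\le\operatorname{rank}DT(x_l)\le\operatorname{rank}DT^l(x)\qquad(l\ge1). \tag{7}$$

**2. The maximal rank stalls.** The integers $R_l=\max_\Omega\operatorname{rank}DT^l$ do not increase. Let $a\ge0$ be minimal with $R_{1+aq}=R_{1+(a+1)q}$, and set

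$$j=1+aq,\qquad k=j+q-1,\qquad r=R_j.$$

Then $R_l=r$ for $j\le l\le k+1$. Minimality gives $r\le D-a$, so $q\le k\le q(D-r+1)$.

**3. Fibers of rank $r$ are complete and flat.** Let $j\le l\le k$ and $\operatorname{rank}DT(y)=r$. We claim that $(T^l)^{-1}(y)$ is a union of connected components of $(y+K(y))\cap\Omega$.

The fiber is closed in $\Omega$, and it lies in $y+K(y)$ by (6). At each of its points, (7) shows that $DT^l$ has the maximal rank $r$. The rank is therefore constant nearby, and the fiber is a submanifold of dimension $D-r$. This is also the dimension of $y+K(y)$, so the fiber is relatively open there. The claim follows.

**4. Every orbit is periodic after $k$ steps.** Let

$$G=\{x\in\Omega:\operatorname{rank}DT(x_k)\ge r\}.$$

This set is open. It is nonempty by (7), since $R_{k+1}=r$.

Let $x\in G$. By Step 1, $DT(x_l)$ has rank exactly $r$ for $j\le l\le k$, and these matrices have the same kernel. By (6), the spaces $x_l+K(x_l)$ for $j\le l\le k$ coincide and contain $x_0,\dots,x_k$.

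Take $i<i'\le q$ from (V$_q$). Then $j+i\le k$, and the segment $[x_i,x_{i'}]$ lies in the intersection of this affine space with $\Omega$. Step 3, with $l=j$ and $y=x_{j+i}$, gives $x_{j+i'}=x_{j+i}$. So $x_k$ is fixed by $S=T^p$, where $p=q!$.

Now let $y$ be any fixed point of $S$. Equation (4) with $l=p$ gives $DT(y)(DS(y)-I)=0$. By the chain rule, $DS(y)^2=DS(y)$. The chain rule and (5) also give $\ker DS(y)=K(y)$. Hence

$$\operatorname{rank}DT(y)=\operatorname{rank}DS(y)=\operatorname{tr}DS(y),$$

which is continuous on $\operatorname{Fix}(S)$. Since $T^k(G)\subset\operatorname{Fix}(S)$, it follows that $G$ is closed in $\Omega$. Thus $G=\Omega$.

**5. The periodic points form a manifold of fixed points.** Step 4 gives $T^k(\Omega)=\operatorname{Fix}(S)$. Call this set $\mathcal N'$. It is connected and compact.

For every $x$ and $l$ we have $\operatorname{rank}DT(x_l)\ge\operatorname{rank}DT(x_{l+k})\ge r$. So (7) shows that $T^l$ has constant rank $r$ for all $l\ge j$. In particular, $S^k$ is a $C^2$ retraction of constant rank onto $\mathcal N'$. By the constant rank theorem, $\mathcal N'$ is an embedded $C^2$ submanifold of dimension $r$. Its tangent space at $y$ is $\operatorname{im}DS(y)$, which meets $K(y)=\ker DS(y)$ only in $0$.

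The set $\mathcal N=\operatorname{Fix}(T)$ is a nonempty closed subset of $\mathcal N'$, and $T(\mathcal N')\subset\mathcal N'$. Suppose that points $y^{(i)}\in\mathcal N'\setminus\mathcal N$ converge to $y\in\mathcal N$. A subsequence of the unit secants

$$\frac{T(y^{(i)})-y^{(i)}}{|T(y^{(i)})-y^{(i)}|}$$

converges to a unit tangent vector of $\mathcal N'$ at $y$. By (2), this vector lies in $K(y)$, a contradiction. So $\mathcal N$ is open in $\mathcal N'$, and $\mathcal N=\mathcal N'$.

Thus $T^k$ is a retraction onto $\mathcal N$, and all later iterates equal it. In particular, $P=T^k$. By Step 3, $P$ is locally constant on the affine space $P(x)+K(P(x))$ near $x$. This gives (1) for $P$.

**6. The case $q=1$.** The maps $(1-t)x+tT(x)$ form a homotopy in $\Omega$ from the identity to $T$ that fixes $\mathcal N$. Hence the identity is homotopic to $P$ relative to $\mathcal N$.

Here $k=j$ and

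$$D\ge R_1>\dots>R_j=r=R_{j+1}=\cdots,$$

which gives the rank bound. If $T^{D-r}(\Omega)\ne\mathcal N$, then $j=D-r+1$. This forces $R_l=D+1-l$ for $l\le j$. ∎

*Proof of Theorem 2.3.* Take $\Omega=\mathcal M_\delta$. In both cases, continuity shows that $T$ fixes $\mathcal M$, satisfies (2) on $\Omega$, and maps $\Omega$ into $\overline{\mathcal M_{\underline\delta}}$.

If $E_4(T)=0$, Lemma A.1 gives (V$_1$). In general, cover $\overline{\mathcal M_{\underline\delta}}$ by $q_0$ balls contained in $\Omega$. Two of the points $x_1,\dots,x_{q_0+1}$ lie in the same ball, so (V$_{q_0+1}$) holds.

Theorem 2.2 now shows that the closed connected $r$-manifold $\mathcal N$ is a retract of $\Omega$. Thus $H_r(\mathcal N;\mathbb Z_2)\ne0$ injects into $H_r(\Omega;\mathbb Z_2)\cong H_r(\mathcal M;\mathbb Z_2)$, and $r\le d$. Since $\mathcal M\subset\mathcal N$, we have $r=d$. Then $\mathcal M$ is open and closed in $\mathcal N$, so $\mathcal N=\mathcal M$. ∎

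### A.3 Proofs in Section 2.3

We first work in a single normal space. Call $f\in C^\infty(\mathbb R^m;\mathbb R^m)$ a *solution* if it satisfies (2) everywhere.

**Lemma A.3.** Let $m\ge1$, $0<\kappa'<\kappa<\delta$ and $\varepsilon>0$. There is a smooth family of solutions $f_\theta$, $\theta\in[0,1]$, such that:

- $f_0\equiv0$, and all $f_\theta$ vanish on a common neighborhood of $0$;
- $|f_\theta|\le\kappa$, and $|f_\theta(x)-x|\le\delta$ whenever $|x|\le\delta$;
- $|f_1^j(x)|\ge\kappa'$ for $1\le j\le m$ and all $x$ in the shell $\{\kappa<|x|<\delta\}$, outside a set of volume at most $\varepsilon$.

*Proof.* We build a chain of $m$ bumps, each of which sends its plateau to the plateau of the preceding one. The image crosses the preceding bump only at points where the line of sight from the input is tangent to a fiber.

**1. Coordinates.** Write $x=(u,w)$ with $u\in\mathbb R$ and $w=(w_1,\dots,w_{m-1})$. Fix a smooth $\beta_m$ with values in $[0,1]$ and compact support in $\{u>\kappa,\ |x|<\delta\}$. For small $\lambda>0$, put

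$$u_k=\kappa'+10k\lambda,\qquad H_k=\{u>u_k+3\lambda\}\qquad(0\le k<m),$$

$$\rho_k(x)=\lambda^{-1}\big|(u-u_k,\;w_k+3\lambda)\big|\qquad(1\le k<m).$$

The slabs $\Sigma_k=\{|u-u_k|<4\lambda\}$, $1\le k<m$, are disjoint, and $\Sigma_k\subset H_{k-1}$. We require $10m\lambda<(\kappa-\kappa')/2$, so they lie in $\{\kappa'<u<(\kappa+\kappa')/2\}$.

Fix smooth functions as follows:

- $b:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$;
- $\varrho:[0,1]\to[1,3]$ equals $3$ on $[0,\frac23]$, and $\varrho(1)=1$;
- $\zeta_1:[0,1]\to[0,1]$ has $\zeta_1(0)=0$ and equals $1$ on $[\frac13,1]$;
- $\zeta_2:[0,1]\to[0,1]$ equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$.

**2. Tangent lines and paths.** Let $1\le k<m$, $t\in[0,1]$ and $x\in H_k$. In the $(u,w_k)$-plane, exactly one line $\ell_k(t,x)$ passes through the projection of $x$ and is tangent to the open upper half of the circle $\{\rho_k=\varrho(t)\}$.

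To see this, move the center to the origin, and let $R$ be the radius and $(p_1,p_2)$ the projected point. Since $p_1>R$, the equation $p_1\cos\alpha+p_2\sin\alpha=R$ has exactly one root in $(0,\pi)$, and the root is simple. So the line is not vertical, and both it and its tangency point depend smoothly on $(t,x)$. Neither changes when the projection of $x$ moves along the line within $H_k$.

We define affine spaces $\mathcal L_k(t,x)\ni x$ and points $\Gamma_k(t,x)$ for $x\in H_k$. Start with $\mathcal L_0=\mathbb R^m$ and $\Gamma_0(t,x)=(t\kappa',0)$. For $k\ge1$, write $t'=b(\varrho(t))$ and put

$$\mathcal L_k(t,x)=\mathcal L_{k-1}(t',x)\cap\{(u,w_k)\in\ell_k(t,x)\}.$$

This space is given by $k$ equations. The $i$-th equation expresses $w_i$ as an affine function of $u$, whose graph is tangent to a circle $\{\rho_i=\text{const}\le3\}$.

Let $Y_k(t,x)$ be the point of $\mathcal L_k(t,x)$ whose $(u,w_k)$-projection is the tangency point of $\ell_k(t,x)$, and whose coordinates $w_i$ vanish for $i>k$. Define

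$$\Gamma_k(t,x)=\big(\zeta_1(t)\,u(Y_k(t,x)),\;\zeta_2(t)\,w(Y_k(t,x))\big).$$

Then $\Gamma_k$ is smooth and $\Gamma_k(0,x)=0$. By induction on $k$ and uniqueness of the tangent line,

$$\mathcal L_k(t,\cdot)\text{ and }\Gamma_k(t,\cdot)\text{ are constant on }\mathcal L_k(t,x)\cap H_k. \tag{8}$$

**3. The chain.** For $i\le k$, the $(u,w_i)$-projection of $Y_k(t,x)$ lies on the segment from the $i$-th tangency point to the projection of $x$. The tangency point has $-3\lambda\le w_i\le0$. Hence

$$|w(\Gamma_k(t,x))|_\infty\le\max\{3\lambda,\,|w(x)|_\infty\}.$$

If $x\in\operatorname{supp}\beta_m$, the projection of $Y_{m-1}(t,x)$ lies at most a fraction $20m\lambda/(\kappa-\kappa')$ of the way along that segment. So in this case

$$|w(\Gamma_{m-1}(t,x))|_\infty\le C\lambda,\qquad C=3+\frac{20m\delta}{\kappa-\kappa'}.$$

For $1\le k<m$, choose a smooth cutoff $\chi_k(w)\in[0,1]$ that equals $1$ near $\{|w|_\infty\le(C+m-1-k)\lambda\}$ and is supported in $\{|w|_\infty\le(C+m-k)\lambda\}$. Put $\beta_k=b(\rho_k)\chi_k$. Its support is a compact subset of $\Sigma_k\cap\{w_k\le-\lambda\}$. The two bounds above give

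$$\chi_k=1\text{ near }\Gamma_k(t,x)\quad\text{whenever }x\in\operatorname{supp}\beta_{k+1}. \tag{9}$$

Let $\vartheta_k:[0,1]\to[0,1]$ be smooth, equal to $0$ for $\theta\le(k-1)/m$ and to $1$ for $\theta\ge k/m$. Define

$$f_\theta(x)=\sum_{k=1}^m\Gamma_{k-1}\big(\vartheta_k(\theta)\beta_k(x),\,x\big).$$

The $k$-th term is extended by zero outside $H_{k-1}$. It is smooth and supported in $\operatorname{supp}\beta_k$, and these supports are disjoint.

**4. Verification of (2).** Let $y=f_\theta(x)$. The set $\{w=0,\ u\le\kappa\}$ misses all the supports, so $Df_\theta$ vanishes on it. This settles every case except

$$y=\Gamma_k(t,x),\qquad 1\le k<m,\quad x\in\operatorname{supp}\beta_{k+1},\quad t>\tfrac13.$$

In that case $\vartheta_{k+1}(\theta)>0$, so $\vartheta_k(\theta)=1$. Also $y\in\Sigma_k$. By (9), for $y'$ near $y$,

$$f_\theta(y')=\Gamma_{k-1}\big(b(\rho_k(y')),\,y'\big). \tag{10}$$

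Suppose $t\le\frac23$. Then $\rho_k(Y_k)=3$ and $-3\lambda\le w_k(Y_k)\le0$. Multiplying $w_k$ by $\zeta_2(t)$ does not decrease $\rho_k$. So $\rho_k(y)\ge3$, and $f_\theta$ vanishes near $y$.

Suppose $t\ge\frac23$. Then $y=Y_k(t,x)$ and $b(\rho_k(y))=t'$. Tangency gives

$$D\rho_k(y)(x-y)=0.$$

Both $x$ and $y$ lie in the convex set $\mathcal L_{k-1}(t',x)\cap H_{k-1}$. By (8), the derivative of $\Gamma_{k-1}(t',\cdot)$ at $y$ also annihilates $x-y$. The chain rule in (10) now gives $Df_\theta(y)(x-y)=0$.

**5. Orbits and size.** Let $1\le k<m$ and $\beta_{k+1}(x)=1$. Then $f_1(x)=Y_k(1,x)$. At this point $\rho_k=1$ and $\chi_k=1$, so $\beta_k(f_1(x))=1$. If $\beta_1(x)=1$, then $f_1(x)=(\kappa',0)$. Therefore $\beta_m(x)=1$ implies $u(f_1^j(x))\ge\kappa'$ for $1\le j\le m$.

Let $e$ be the unit vector of the $u$-axis. The range of $f_\theta$ lies within $O(\lambda)$ of $[0,\kappa'e]$. The supports of $\beta_1,\dots,\beta_{m-1}$ lie within $O(\lambda)$ of $\kappa'e$. So $|f_\theta|\le\kappa$ for small $\lambda$.

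On those inner supports, $|f_\theta(x)-x|\le\kappa'+O(\lambda)$. On $\operatorname{supp}\beta_m$ we have $|x-te|\le|x|$ for $0\le t\le\kappa'$, so $|f_\theta(x)-x|\le|x|+O(\lambda)$. By compactness, both bounds are below $\delta$ for small $\lambda$. Elsewhere $f_\theta=0$.

**6. Filling the shell.** The half-spaces $\{\langle x,e\rangle>\kappa\}$, $|e|=1$, cover the shell. Choose finitely many distinct unit vectors $e_i$ and disjoint compact sets

$$Q_i\subset\{\langle x,e_i\rangle>\kappa,\ |x|<\delta\}$$

that cover the shell up to volume $\varepsilon$. Build a chain along each $e_i$ whose outer bump equals $1$ on $Q_i$. Choose the outer bumps with disjoint supports.

The outer supports miss $\overline{B(0,\kappa)}$, and $\kappa'e_{i'}\notin[0,\kappa'e_i]$ for $i'\ne i$. Thus, for small $\lambda$, different chains have disjoint supports, and the range of each chain misses the supports of the others. Their sum has all the required properties. ∎

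*Proof of Theorem 2.4.* Choose finitely many disjoint open subsets of $\mathcal M$ that carry smooth orthonormal normal frames and cover all but a small volume. Choose a smooth $\theta:\mathcal M\to[0,1]$ that is compactly supported in their union and equals $1$ outside a set of small volume.

Over these sets, identify $N_z\mathcal M$ with $\mathbb R^m$ and define

$$T(z+v)=z+f_{\theta(z)}(v),\qquad v\in N_z\mathcal M,\quad|v|<r_{\mathcal M}.$$

Put $T=\Pi_{\mathcal M}$ elsewhere in the tube. This map is smooth because $f_0\equiv0$.

The map $T$ preserves each normal disc and restricts to a solution there. Since $T(x)-x$ is tangent to the disc, (2) holds. Lemma A.3 also gives $E_1=E_3=E_4=0$ and $|T-\Pi_{\mathcal M}|\le\kappa$. By Theorem 2.3, $T^{m+1}$ takes values in $\mathcal M$. It preserves normal discs, so it equals $\Pi_{\mathcal M}$. This proves part 1.

Normal coordinates have bounded Jacobian. Part 2 therefore follows by making the exceptional sets in $\mathcal M$ and in Lemma A.3 small enough. We may take them small enough that $T^m(\mathcal M_\delta)\ne\mathcal M$. Part 3 is then the equality case of Theorem 2.2. ∎

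*Proof of Proposition 2.6.* Put $c=\underline\delta/(2\delta)<\frac14$. Choose a matrix $\Lambda$ near the identity such that $\Lambda N_z\mathcal M\ne N_z\mathcal M$ for some $z$.

On the closed normal disc bundle of radius $(1+c/2)\delta$, the map $(z,v_0)\mapsto z+\Lambda v_0$ is a small $C^1$ perturbation of the tubular embedding. So it is an embedding, and its image contains a neighborhood of $\overline{\mathcal M_\delta}$. It gives smooth coordinates $x=z+v$ with $v\in\Lambda N_z\mathcal M$ and $|v|\le(1+c)\delta$.

Take a smooth $\chi$ with values in $[0,1]$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,\infty)$. Set

$$T(z+v)=z+c\,\chi(|v|)\,v.$$

This map fixes $\mathcal M$, and $|T(x)-z|\le c(1+c)\delta\le\underline\delta<\delta/2$. Thus $E_3=0$. Moreover, $T$ is constant along the slanted fiber near $T(x)$, which gives (2) and $T^2(x)=z$.

If $|v|\le\delta$, then $|T(x)-x|\le\delta$. Otherwise $|T(x)-x|\le(1-c)(1+c)\delta\le\delta$. So $E_4=0$. All iterates from the second on equal the slanted projection $z+v\mapsto z$, which differs from $\Pi_{\mathcal M}$. ∎

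### A.4 Proof of Theorem 3.1

By Lemma A.2, any map with $|T-\Pi_{\mathcal M}|\le\kappa$ on $\mathcal M_\delta$ satisfies $|T-\Pi_n|\le\underline\delta$ there. In particular, $\mathcal E'_n(\Pi_{\mathcal M})=0$, so minimizers are zeros.

**1. Upper bound.** Let $\mathcal E_n(T)=0$ and $\Omega=\mathcal M_{n,\delta}$. Since $h<\delta/2$, the map $\Pi_{\mathcal M}:\Omega\to\mathcal M$ is a homotopy equivalence by [8]. In particular, $\Omega$ is connected.

By continuity, every $x\in\Omega$ has a nearest sample point $X_i$ with $|T(x)-X_i|\le\underline\delta$. So $T(\Omega)$ lies in a compact subset of $\Omega$. Both $x$ and $T(x)$ lie in $B(X_i,\delta)$, which gives (V$_1$). The samples are fixed points, so Theorem 2.2 applies with $q=1$.

It shows that $\Pi_{\mathcal M}:\mathcal N_T\to\mathcal M$ is a homotopy equivalence of closed connected manifolds. Homology with $\mathbb Z_2$ coefficients gives $\dim\mathcal N_T=d$, so the retraction is $T^{m+1}$. The homotopy equivalence has nonzero degree mod 2, so it is onto. Every point of $\mathcal N_T$ is within $\underline\delta$ of its projection, and the Hausdorff bound follows.

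**2. Sharpness of the count.** The map in Theorem 2.4 is a zero of $\mathcal E'_n$, and its fixed-point set in $\Omega$ is $\mathcal M$. We have $\Omega\supset\mathcal M_{\delta-h}$ and $\delta-h>\kappa$. So $T^m(\Omega)\ne\mathcal M$ if the exceptional volume is small enough.

By Theorem 2.2, the maximal rank of $DT^j$ on $\Omega$ is $D+1-j$ for $j\le m$. Apply the constant rank theorem at a point where this rank is attained.

**3. Sharpness of the distance.** Choose a smooth normal field $\psi$ that vanishes at the samples and has $\max|\psi|=\kappa$. Since $\kappa<\delta/2$, there is a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $[0,\kappa]$ and $0$ on $[\delta-\kappa,\infty)$. Set

$$T(z+v)=z+\chi(|v|)\,\psi(z),\qquad v\in N_z\mathcal M.$$

Near each output, $T$ is constant along the normal disc, so (2) holds. The map fixes the samples, and it satisfies $|T-\Pi_{\mathcal M}|\le\kappa$ and $|T(x)-x|\le\delta$ on $\mathcal M_\delta$. Hence $\mathcal E'_n(T)=0$. Its fixed-point set is $\{z+\psi(z):z\in\mathcal M\}$, whose Hausdorff distance from $\mathcal M$ is $\kappa$. ∎

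### A.5 Proof of Theorem 4.1

Let $W\subset\mathbb R^{d+1}$ be the open connected region bounded by $\mathcal M$. Let $\sigma$ be the signed distance to $\mathcal M$, negative in $W$. We first take $D=d+1$. Steps 1–3 prove part 1, and Step 4 proves part 2.

**1. A center that almost fails.** The set

$$\mathcal C=\{o:\langle z-o,\mathbf n(z)\rangle>0\text{ for all }z\in\mathcal M\}$$

is nonempty, open and convex. For $o\in\mathcal C$, radial projection from $\mathcal M$ to the unit sphere about $o$ is an orientation-preserving local diffeomorphism. Its degree is the winding number of $\mathcal M$ about $o$, which is $0$ or $1$. So the degree is $1$, we have $o\in W$, and $\mathcal M$ is a smooth radial graph about $o$.

Since $W$ is connected and not convex, $\mathcal C$ has a boundary point $o_0\in W$. Some $z_0\in\mathcal M$ satisfies $\langle z_0-o_0,\mathbf n(z_0)\rangle=0$.

Let $\delta<\min\{d(o_0,\mathcal M),\,r_{\mathcal M}/3\}$. Choose $o\in\mathcal C$ so close to $o_0$ that

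$$d(o,\mathcal M)>\delta,\qquad\langle z_0-o,\mathbf n(z_0)\rangle<\delta.$$

Take $o$ as the origin, and write $\mathcal M=\{R(\omega)\omega:\omega\in S^d\}$.

**2. A ray that meets the tube twice.** Put $x_0=z_0-\delta\mathbf n(z_0)$ and $\omega_0=x_0/|x_0|$. Then

$$\sigma(x_0)=-\delta,\qquad\langle\nabla\sigma(x_0),x_0\rangle=\langle\mathbf n(z_0),z_0\rangle-\delta<0.$$

So the points of the ray $\mathbb R_{>0}\,\omega_0$ just before $x_0$ lie in $\mathcal M_\delta$, and $\sigma(\rho_*\omega_0)<-\delta$ for some $\rho_*>|x_0|$.

Choose an open neighborhood $\Theta$ of $\omega_0$ in $S^d$ on which $\sigma(\rho_*\omega)<-\delta$. In particular, $\rho_*<R(\omega)$ on $\Theta$. Choose $\chi\in C_c^\infty(\Theta;[0,1])$ equal to $1$ near $\omega_0$.

**3. The minimizer.** For $\tau\ge0$, define

$$T(\rho\omega)=\Big(R(\omega)+\tau\,\chi(\omega)\,\mathbf 1_{\{\rho<\rho_*\}}\Big)\,\omega. \tag{11}$$

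This map is smooth outside the compact set $\{0\}\cup\rho_*\operatorname{supp}\chi$, which misses $\overline{\mathcal M_\delta}$. It fixes $\mathcal M$.

The maximum of $d(T(x),\mathcal M)$ over $\overline{\mathcal M_\delta}$ is continuous in $\tau$. It vanishes at $\tau=0$, and it is unbounded, as one sees at $x_0$. Choose $\tau$ so that it equals $\underline\delta$. Then $E_1=E_3=0$, and the Hausdorff distance is as claimed.

The points $x$ and $T(x)$ lie on one ray from the origin, and the radial derivative of $T$ vanishes throughout the tube. Hence $A(T)=B(T)=0$.

For $D>d+1$, use the map $(x,w)\mapsto(T(x),0)$. The tube in $\mathbb R^D$ projects onto the tube in $\mathbb R^{d+1}$, so the losses still vanish and the range is unchanged.

**4. Convex hypersurfaces.** Let $W$ be convex, so that $\sigma$ is convex. Suppose $E_1(T)=B(T)=E_3(T)=0$.

We use the ray property observed in [4]. By (1), $T$ is constant along solutions of $\dot\xi=T(\xi)-\xi$ in $\mathcal M_\delta$. The solution through $x$ is therefore $\xi(t)=T(x)+e^{-t}(x-T(x))$, in both time directions, for as long as it stays in the tube.

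Let $V=\{x\in\mathcal M_\delta:[x,T(x)]\subset\mathcal M_\delta\}$. This set is open and contains $\mathcal M$. Let $x\in\mathcal M_\delta\cap\overline V$ and $y=T(x)$. By the ray property and continuity, $T\equiv y$ on $[x,y]$.

Suppose $x\notin V$. Convexity gives $\sigma<\delta$ on $[x,y]$, so $\sigma(p)=-\delta$ at some interior point $p$ of the segment. Consider the ray from $p$ through $x$, which does not contain $y$. Since $\sigma(x)>\sigma(p)$, the function $\sigma$ increases to infinity along this ray beyond $x$. So the ray meets $\mathcal M$ at a point $z$ such that either $z\in[p,x]$ or $[x,z]\subset\mathcal M_\delta$. In both cases $T(z)=y$. But $T(z)=z\ne y$, a contradiction.

Thus $V$ is closed in $\mathcal M_\delta$, and $V=\mathcal M_\delta$. Constancy on each segment $[x,T(x)]$ gives both $T^2=T$ and (2). Theorem 2.2 now shows that $T$ itself retracts onto $\mathcal N$. As in the proof of Theorem 2.3, $\mathcal N=\mathcal M$. By continuity, $T(\overline{\mathcal M_\delta})=\mathcal M$. ∎

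**Remark A.4.** Without $E_4$, the count $m+1$ can fail at the population level. Take $D=d+1$ and $\tau=\underline\delta$ in (11), and add the term

$$\tfrac\tau4\,\chi_1(\omega)\,g(\rho-R(\omega))\,\omega.$$

Here $\chi_1$ and $g$ are smooth with values in $[0,1]$. The function $\chi_1$ is supported in $\{\chi=1\}$ and has $\chi_1(\omega_0)=1$. The function $g$ is supported in $(\tau/2,2\tau)$ and equals $1$ near $\tau$.

Each output has radial offset from $\mathcal M$ equal to $\tau\chi(\omega)$ or lying in $[0,\tau/4]$. The radial derivative $\frac\tau4\chi_1g'\,\omega$ vanishes at all such points, so $E_{[1]}=0$. Points of the ray just before $x_0$ have second iterate $(R(\omega_0)+\tau/4)\,\omega_0\notin\mathcal M$, although $m+1=2$.
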